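\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bp}{\bm{\pi}}

\begin{document}

\begin{frontmatter}

\title{The Exact Coverage Cost of Soft Regime Weights in Conformal Calibration,
with Sharp Bounds for Posterior Predictive $p$-Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A forecaster who is unsure which of $K$ regimes prevails may weight each past error by the
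inner product of its regime posterior with the current one. We determine how much coverage this
can cost when the data do not shift at all. The worst case has a closed form at all conventional
levels. A nominal $90\%$ interval can cover $81\%$ of outcomes with two regimes and $77.7\%$ with
three, and the worst-case coverage tends to zero as $K$ grows. Dividing each regime's
contribution by its size prevents the collapse. The worst-case miscoverage at level
$\alpha\le1/3$ is then exactly $\alpha\{1+\cos(\pi/(K+1))\}$. For $\alpha\le1/5$, no deterministic
rule that mixes the regimes to which the current period may belong does better. The guarantees
hold in finite samples, with any recency weights and under a known bounded covariate shift. The
same argument gives the exact range of the false-alarm probability of a posterior predictive
$p$-value, for a test statistic and a $K$-point prior. For arbitrary priors we show that test
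statistics never attain Meng's bound $2\alpha$, which answers a question of Rubin-Delanchy and
Lawson.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}
Forecast errors behave differently in expansions and in recessions, so it is natural to calibrate
a prediction interval on past periods from the prevailing regime. If regimes are observed,
conformal prediction within each regime is exactly valid \citep{vovk2005}. Economic regimes are
latent, however. A fitted mixture model supplies only a vector $\bp(x)$ of posterior
probabilities.

The Dynamic Regime-Aware Conformal Prediction (DRACP) procedure of \citet{oancea2026} gives
period $i$ the regime weight $\bp(X_i)^\top\bp(X_t)$ when period $t$ is forecast. That paper
prefers soft posteriors because hard labels make the interval jump at regime boundaries, and it
avoids randomization because a published interval should be reproducible. Hard labels and
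randomization are two standard ways of keeping such a procedure valid. We ask what it costs to
give up both, and whether the inner product is the cheapest way of doing so.

This paper answers both questions. At small nominal miscoverage $\alpha$, inner-product weights
can multiply the miscoverage of independent and identically distributed (i.i.d.) data by
$1+\sqrt{K-1}$. If each regime's contribution is divided by the size of that regime, the
worst-case factor becomes
\begin{equation}
	1+\cos\frac{\pi}{K+1}.
	\label{eq:constant}
\end{equation}
It equals $3/2$ for two regimes and increases to $2$. No other deterministic mixture of the same
regime-wise calibrations, supported on the regimes that the current posterior allows, has a
smaller factor. The constant \eqref{eq:constant} also applies to Bayesian model checking. For a
test statistic and a prior on $K$ points, it is the sharp replacement for the factor two of
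\citet{meng1994}.

Section~\ref{sec:related} reviews the closest results and Section~\ref{sec:method} defines the
procedures. Section~\ref{sec:theory} states the theorems, which rest on one characterization of
how miscoverage can be distributed over regimes. Section~\ref{sec:results} evaluates the formulas,
and Section~\ref{sec:disc} discusses their use and scope.

\section{Related work}
\label{sec:related}
We group earlier work by whether the calibration weights depend on the forecast origin, and then
turn to averaged $p$-values.

\subsection{Reweighting for distribution shift}
\citet{tibshirani2019} show that likelihood-ratio weights give valid intervals under covariate
shift. \citet{barber2023} show that fixed weights, such as a geometric decay, are valid under
exchangeability and otherwise lose at most a weighted total-variation term. We use the change of
measure of the first paper and the swap argument of the second to pass from a deterministic
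inequality to a coverage guarantee.

\subsection{Localization and soft membership}
Weights centered at the test point need not be valid. \citet{guan2023} gives examples with
arbitrarily poor coverage and repairs them by recalibrating the level. \citet{hore2025} restore
validity by randomizing the center of the kernel. The closest procedure to those studied here is
the posterior conformal prediction of \citet{zhang2024}, which builds its weights from labels drawn
at random from the test point's cluster probabilities. They also show that a non-randomized
version can be invalid. For inner-product weights, \citet{oancea2026} bounds the regime-conditional
coverage gap under a separation assumption and with an unspecified constant. These results do not
identify the worst case of a deterministic soft rule.

\subsection{Averaged and posterior predictive $p$-values}
An average $p$ of valid $p$-values satisfies
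\begin{equation}
	\Prob\{p\le\alpha\}\le2\alpha
	\label{eq:two}
\end{equation}
\citep{ruschendorf1982,vovk2020}. This is the standard guarantee for removing the randomization
from a procedure, and \citet{meng1994} proved it for posterior predictive $p$-values. Equality is
possible in the latter setting \citep{dahl2006}. \citet{rubindelanchy2014} attain it with a
two-point prior, and show that every law below the uniform in convex order can occur. Their
constructions use a discrepancy that depends on the parameter. They ask whether the same laws
arise from test statistics, which depend on the data alone, as in \citet{rubin1984}. They also note
that a nontrivial limit on conservativeness would require a more restricted setting.
Theorem~\ref{thm:ppp} addresses both points.

Our proofs begin with a symmetrization over the miscovered points, related to the counting
argument for the jackknife+ \citep{barber2021}. For the normalized weights that step alone gives
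\eqref{eq:two}. The improvement comes from the order in which the regimes pass the level $\alpha$.
The number $\cos(\pi/(K+1))$ is familiar as the largest numerical radius of a nilpotent contraction
of order $K$ \citep{haagerup1992}. We do not use that theorem, but the same sine vector is extremal.

\section{Soft regime calibration}
\label{sec:method}
Each procedure below calibrates once for every regime, counting past periods in proportion to
their membership, and then mixes the $K$ results. The procedures differ only in the mixing
proportions.

Let $Z_i=(X_i,Y_i)$, $i\le m$, be the calibration data and let $t=m+1$ index the test point. A real
score function $S(x,y)$ and a posterior map $\bp$ into the simplex $\Delta_K$, $K\ge2$, are fixed in
advance. Neither needs to be correct in any sense. Write $S_i=S(X_i,Y_i)$ and $\bp_i=\bp(X_i)$. Fix
recency factors $a_i\in[0,1]$ with $a_t=1$, for example $a_i=\lambda^{t-i}$, and a function $r$ with
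values in $[0,1]$. Put $b_i=a_ir(X_i)$. The size and the $p$-value function of regime $k$ are
\begin{equation}
	n_k=1+\sum_{i\le m}b_i\pi_{ik},\qquad
	p_k(q)=\frac{1+\sum_{i\le m}b_i\pi_{ik}\ind\{S_i\ge q\}}{n_k}.
	\label{eq:pk}
\end{equation}

A \emph{mixing rule} is a map $\psi(\bp,N)\in\Delta_K$, defined for $\bp\in\Delta_K$ and strictly
positive $N\in\Delta_K$. We require that it be measurable in $\bp$ and continuous in $N$, and that
$\psi_k=0$ whenever $\pi_k=0$. With $\widehat N_k=n_k/\sum_ln_l$, the rule issues
\begin{equation}
	C_t=\{y:\ p(S(X_t,y))>\alpha\},\qquad p(q)=\sum_k\psi_k(\bp_t,\widehat N)\,p_k(q).
	\label{eq:interval}
\end{equation}
This is the weighted conformal set that puts mass $b_i\sum_k\psi_k\pi_{ik}/n_k$ on $S_i$ and mass
$\sum_k\psi_k/n_k$ at $+\infty$. Two rules are of main interest:
\begin{align}
	\text{inner product:}\quad&\psi_k\propto\pi_kN_k,&&
	w_{i,t}\propto b_i\,\bp_i^\top\bp_t,\label{eq:ip}\\
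	\text{normalized:}\quad&\psi_k=\pi_k,&&
	w_{i,t}=b_i\sum_k\frac{\pi_{ik}\pi_{tk}}{n_k}.\label{eq:norm}
\end{align}
Rule \eqref{eq:ip} gives the test point unit weight. It is the calibration step of DRACP at a
fixed level, with the default regime exponent, no localization kernel, and the density ratio scaled
to be at most one. When $b_i\equiv1$, rule \eqref{eq:norm} averages the $p$-value of
\citet{zhang2024} over a single label draw, with a slightly larger test weight. Tempering the test
posterior, or selecting its largest entry, gives further mixing rules.

\begin{assumption}[Exchangeability up to a known tilt]
	\label{ass:data}
	The law of $(Z_1,\dots,Z_t)$ has density $r(X_t)/\E_0r(X_t)$ with respect to an exchangeable law
	$\Prob_0$ with $\E_0r(X_t)>0$.
\end{assumption}

For $r\equiv1$ this is exchangeability. It also covers covariate shift with a bounded likelihood
ratio proportional to $r$. The \emph{worst-case miscoverage} $W_K(\psi,\alpha)$ is the supremum of
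$\Prob\{Y_t\notin C_t\}$ over all $m$, $(a_i)$, $r$, $S$, $\bp$ and laws satisfying
Assumption~\ref{ass:data}. All our lower bounds arise in the \emph{i.i.d.\ limit}. This means that
the data are i.i.d.\ from one fixed law, $r\equiv1$, and the recency factors vary in any way such
that $\sum_ia_i\to\infty$.

\section{Theoretical properties}
\label{sec:theory}
We first reduce the worst case of rules \eqref{eq:ip} and \eqref{eq:norm} to a finite-dimensional
problem and solve it. We then prove the optimality of \eqref{eq:norm} and derive consequences for
individual regimes, correctly specified mixtures and posterior predictive checks. The proofs are
collected in \ref{app:proofs}. Throughout, $\alpha\in(0,1)$.

Put $D_k=1$ for the inner-product rule and $D_k=1/N_k$ for the normalized rule. Call a pair
$(N,s)\in\Delta_K\times\R^K$ \emph{feasible} if $0\le s_k\le(1-\alpha)N_k$ for all $k$ and
\begin{equation}
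	\sum_{k\ge j}D_ks_k^2\ \le\ \alpha^2\sum_{k>j}D_kN_k^2,\qquad j=1,\dots,K,
	\label{eq:nested}
\end{equation}
where terms with $N_k=0$ are omitted. Here $N_k$ is the share of regime $k$, and $s_k$ is its
miscovered mass in excess of the allowance $\alpha N_k$. Note that $s_K=0$.

\begin{theorem}[Characterization of the excess miscoverage]
	\label{thm:reduce}
	Consider rule \eqref{eq:ip} or rule \eqref{eq:norm}.
	\emph{(a)} Under Assumption~\ref{ass:data}, for every $m$,
	\[
	\Prob\{Y_t\notin C_t\}\ \le\ \alpha+\sup\Big\{\sum_ks_k:\ (N,s)\text{ feasible}\Big\}.
	\]
	If $r\equiv1$ and the data have an arbitrary joint law, the bound holds after adding
	$\sum_{j\le t}a_j\mathrm{TV}(\mathbf Z,\mathbf Z^j)/\sum_{j\le t}a_j$, where $\mathbf Z^j$ is the
	data sequence $\mathbf Z$ with entries $j$ and $t$ interchanged.
	\emph{(b)} Let $(N,s)$ be feasible with $N$ strictly positive, and let $\tau\in(0,1)$. There is a
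	law with a continuous score and $\E\bp(X)=N$ for which, in the i.i.d.\ limit,
	\[
	\liminf\ \E\big[\pi_{tk}\ind\{Y_t\notin C_t\}\big]\ \ge\ \tau(\alpha N_k+s_k),\qquad k=1,\dots,K.
	\]
\end{theorem}

\begin{remark}[The mechanism]
	Take two regimes of equal size and a large sample. Let $F_k$ be the probability that a score from
	regime $k$ exceeds a given threshold. As the threshold falls, let $(F_1,F_2)$ move from $(0,0)$ to
	$(\alpha,0)$, and then along the quarter circle centered at $(\alpha,\alpha)$ to $(2\alpha,\alpha)$.
	The posterior at each score is tangent to this curve. On the arc it is therefore orthogonal to
	$(F_1-\alpha,F_2-\alpha)$, so $\pi_1F_1+\pi_2F_2=\alpha$. Hence a mass $3\alpha/2$ has $p$-value at
	most $\alpha$. In general, one regime can exceed its allowance only while another is still below
	its own. A regime that has passed its allowance never returns, and this produces the nested form
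	of \eqref{eq:nested}.
\end{remark}

\begin{theorem}[Exact worst case of inner-product weights]
	\label{thm:ip}
	Under Assumption~\ref{ass:data} and for $\alpha<1/2$, rule \eqref{eq:ip} satisfies
	\begin{equation}
		\Prob\{Y_t\in C_t\}\ \ge\
		\frac{1-\alpha}{1+\alpha\sqrt{\dfrac1{(1-\alpha)^2}+\dfrac{K-2}{1-2\alpha}}}.
		\label{eq:ipbound}
	\end{equation}
	For $\alpha\le(3-\sqrt5)/2\approx0.382$, the right-hand side equals $1-W_K(\psi,\alpha)$.
\end{theorem}

For $K=2$ the bound is $(1-\alpha)^2$. For fixed $K$, the worst-case miscoverage is asymptotic to
$(1+\sqrt{K-1})\alpha$ as $\alpha\to0$. For fixed $\alpha$ it tends to one as $K\to\infty$.

For the normalized rule the answer at all levels is given by a scalar recursion. Let
\begin{equation}
	\phi(z)=\max_{0<u\le1-\alpha}\frac{u-z}{u^2}\quad(z>0),\qquad z_{k+1}=z_1-\alpha^2\phi(z_k).
	\label{eq:recursion}
\end{equation}

\begin{theorem}[Exact worst case of normalized weights]
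	\label{thm:norm}
	There is a unique $z_1\in(0,1-\alpha)$ for which \eqref{eq:recursion} gives
	$z_1,\dots,z_{K-1}>0$ and $z_K=0$. Rule \eqref{eq:norm} has worst-case miscoverage
	$M_K(\alpha):=\alpha+z_1$. Moreover
	\begin{equation}
		M_K(\alpha)\ \le\ \alpha\Big(1+\cos\frac{\pi}{K+1}\Big),
		\qquad\text{with equality for }\alpha\le1/3.
		\label{eq:cos}
	\end{equation}
	For $\alpha\ge2/3$, $1-M_K(\alpha)=(1-\alpha)\big/\sum_{i=0}^{K-1}\{\alpha/(1-\alpha)\}^{2i}$.
\end{theorem}

The normalized rule is only one member of a large class. A mixing rule may be nonlinear or
discontinuous in the posterior, and may be tailored to $\alpha$ and to the regime sizes. None of
this freedom helps.

\begin{theorem}[Minimax optimality]
	\label{thm:minimax}
	For $\alpha\le1/5$, the minimum over all mixing rules is
	\[
	\min_\psi W_K(\psi,\alpha)=\alpha\Big(1+\cos\frac{\pi}{K+1}\Big),
	\]
	and it is attained by rule \eqref{eq:norm}.
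\end{theorem}

\begin{proposition}[Regime-conditional coverage without separation]
	\label{prop:regime}
	Under Assumption~\ref{ass:data}, let $R_t$ be a label with
	$\Prob\{R_t=k\mid Z_1,\dots,Z_t\}=\pi_{tk}$, and let $\rho=\Prob\{R_t=k\}\in(0,1)$. Then
	\[
	\Prob\{Y_t\notin C_t\mid R_t=k\}\ \le\
	\begin{cases}
		\min\{1,\ \alpha/\rho\}&\text{for rule \eqref{eq:ip}},\\[2pt]
		\min\big\{1,\ \alpha+\alpha\sqrt{(1-\rho)/\rho}\big\}&\text{for rule \eqref{eq:norm}}.
	\end{cases}
	\]
	Both bounds are sharp for every $\alpha$ and $\rho$, already when $K=2$.
\end{proposition}

\begin{remark}
	Every marginally valid interval satisfies the bound $\alpha/\rho$. In the worst case, therefore,
	inner-product weights protect a rare regime no better than split conformal prediction, which
	ignores regimes. Normalization replaces the order $1/\rho$ by $1/\sqrt\rho$.
\end{remark}

\begin{proposition}[Persistence under a given covariate law]
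	\label{prop:gmm}
	Let $c=1+\sqrt{K-1}$ for rule \eqref{eq:ip} and $c=1+\cos(\pi/(K+1))$ for rule \eqref{eq:norm}. For
	every $\varepsilon>0$ there is a strictly positive $N\in\Delta_K$ with the following property.
	Suppose that $\bp(X)$ has mean $N$ and support $\Delta_K$. Then for every sufficiently small
	$\alpha$, some conditional law of the score given $X$ has
	$\liminf\Prob\{Y_t\notin C_t\}\ge(c-\varepsilon)\alpha$ in the i.i.d.\ limit.
\end{proposition}

\begin{remark}[Correctly specified mixtures]
	Let $X$ follow a Gaussian mixture with proportions $N$, a common nonsingular covariance and affinely
	independent means, and let $\bp$ be the exact posterior. The log-odds are a surjective affine
	function of $x$, so Proposition~\ref{prop:gmm} applies. Thus a perfectly fitted covariate model does
	not improve the constants. This is so however far apart the means are, although the range of
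	$\alpha$ depends on the separation.
\end{remark}

Finally, consider a Bayesian model with parameter $\Theta$, data $Z$ and a real statistic $T$. Let
$Z'$ be a replicate, so that $Z$ and $Z'$ are i.i.d.\ given $\Theta$. The posterior predictive
$p$-value is $p_B=\Prob\{T(Z')\ge T(Z)\mid Z\}$. Probabilities below refer to the joint law given by
the prior and the model. For a prior on $K$ points, $p_B$ is the population version of rule
\eqref{eq:norm}.

\begin{theorem}[Posterior predictive $p$-values of test statistics]
	\label{thm:ppp}
	\emph{(a)} If the prior has at most $K$ support points and $T(Z)$ has a continuous law, then
	\[
	1-M_K(1-\alpha)\ \le\ \Prob\{p_B\le\alpha\}\ \le\ M_K(\alpha),
	\]
	and both bounds are best possible. The upper bound is attained and does not need continuity. For
	$\alpha\le1/3$ the bounds read
	\[
	\frac{\alpha}{\sum_{i=0}^{K-1}\{(1-\alpha)/\alpha\}^{2i}}\ \le\ \Prob\{p_B\le\alpha\}\ \le\
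	\alpha\Big(1+\cos\frac{\pi}{K+1}\Big).
	\]
	\emph{(b)} For every proper prior, every model and every statistic, $\Prob\{p_B\le\alpha\}<2\alpha$.
\end{theorem}

\begin{remark}
	For $\alpha\le1/2$, consider the law with mass $2\alpha$ at $\alpha$ and unit density on
	$[2\alpha,1]$. \citet{rubindelanchy2014} obtain it from a parameter-dependent discrepancy. By
	part~(b) it cannot arise from a test statistic, so the answer to their question is negative.
	By part~(a), the factor two is nevertheless approached as $K\to\infty$ when $\alpha\le1/3$.
\end{remark}

\section{Results}
\label{sec:results}
Table~\ref{tab:values} evaluates Theorems~\ref{thm:ip} and~\ref{thm:norm}; no simulation is
involved. At the default $K=3$ of \citet{oancea2026}, normalization raises the guaranteed coverage
of a nominal $90\%$ interval by about five points. The gap widens with $K$. The contrast is larger
within a rare regime. For $\rho=\alpha=0.1$, Proposition~\ref{prop:regime} gives worst-case
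conditional coverage of zero for the inner-product rule and $0.60$ for the normalized rule.

\begin{table}[htbp]
	\centering
	\caption{Worst-case coverage at nominal $0.90$, and the largest level $\alpha$ that guarantees
		coverage $0.90$. All entries are rounded down.}
	\label{tab:values}
	\begin{tabular}{lcccc}
		\toprule
		&\multicolumn{2}{c}{Worst-case coverage}&\multicolumn{2}{c}{Level required}\\
		\cmidrule(lr){2-3}\cmidrule(lr){4-5}
		Regimes&Inner product&Normalized&Inner product&Normalized\\
		\midrule
		$K=2$&0.810&0.850&0.051&0.066\\
		$K=3$&0.777&0.829&0.042&0.058\\
		$K=4$&0.754&0.819&0.038&0.055\\
		$K=6$&0.720&0.809&0.032&0.052\\
		$K=20$&0.605&0.801&0.019&0.050\\
		$K=100$&0.426&0.800&0.009&0.050\\
		\bottomrule
	\end{tabular}
\end{table}

\section{Discussion}
\label{sec:disc}

\subsection{Implications for practice}
The inner product counts regime size twice, once in the current posterior and again in the number
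of past periods that belong to the regime. Its extremal laws at small $\alpha$ have one large regime
and $K-1$ small ones. The large regime then dominates the calibration of periods that barely belong
to it. Rule \eqref{eq:norm} removes the second count at the same $O(mK)$ cost. Run at level
$\alpha/\{1+\cos(\pi/(K+1))\}$, it has finite-sample coverage at least $1-\alpha$ under
Assumption~\ref{ass:data}. It uses no randomization, and its weights are continuous in the current
posterior.

\subsection{Limitations}
The results concern a fixed level and a posterior map fitted on separate data. They do not cover the
localization kernel, the estimated density ratio or the online controller of DRACP. They describe
worst cases and are compatible with the near-nominal empirical coverage reported by
\citet{oancea2026}. They make no comparison of interval widths. We have not determined the exact
worst case of the inner-product rule for $\alpha>(3-\sqrt5)/2$, or the minimax rule for $\alpha>1/5$.
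Theorem~\ref{thm:minimax} concerns the class \eqref{eq:interval}. Procedures that harden all labels,
randomize, or recalibrate the level from the data lie outside that class and can be exactly valid.

\section{Conclusion}
\label{sec:concl}
Soft regime weights can lose coverage without any distribution shift, and the loss is governed by
$K$ nested quadratic inequalities. At small levels the inner product can inflate miscoverage by
$1+\sqrt{K-1}$. Normalizing by regime size lowers the factor to $1+\cos(\pi/(K+1))$, the least
possible for a mixing rule. The same inequalities give sharp upper and lower bounds for posterior
predictive $p$-values of test statistics under finite priors.

\appendix
\section{Proofs}
\label{app:proofs}
We begin with two lemmas and then follow the order of Section~\ref{sec:theory}.
Lemma~\ref{lem:nested} derives \eqref{eq:nested} from an arbitrary law. Lemma~\ref{lem:path} turns a
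monotone path into a law and underlies the lower bounds. Inequalities between vectors are
coordinatewise.

For a law $\nu$ of $(\bp,S)$ on $\Delta_K\times\R$, define
\[
N=\E_\nu\bp,\qquad V(q)=\E_\nu[\bp\,\ind\{S\ge q\}],\qquad
p^*(\bp,S)=\sum_k\psi_k(\bp,N)\frac{V_k(S)}{N_k}.
\]
For rules \eqref{eq:ip} and \eqref{eq:norm} we allow $N_k=0$ and omit such regimes. These rules have
$\psi_k\propto D_kN_k\pi_k$, so
\begin{equation}
	p^*\le\alpha\iff\sum_kD_k\pi_k\{V_k(S)-\alpha N_k\}\le0.
	\label{eq:strange}
\end{equation}

\begin{lemma}
	\label{lem:nested}
	For rule \eqref{eq:ip} or \eqref{eq:norm} and any $\nu$, let $v=\E_\nu[\bp\,\ind\{p^*\le\alpha\}]$
	and $s_k=(v_k-\alpha N_k)_+$. After a relabeling of the regimes, $(N,s)$ is feasible.
\end{lemma}

\begin{proof}
	Since $v\le N$, we have $s_k\le(1-\alpha)N_k$. Regimes with $N_k=0$ may be listed first and ignored.
	Let $U=\nu\{p^*\le\alpha\}$, which we may assume positive. Draw $(\bp,S)$ from $\nu$ conditioned on
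	$p^*\le\alpha$. By the randomized probability integral transform there is a variable $\xi$, uniform
	on $[0,U]$, with $S=q(\xi)$ almost surely for a nonincreasing function $q$. Define
	\[
	y(u)=U\,\E[\bp\,\ind\{\xi\le u\}]-\alpha N,\qquad 0\le u\le U.
	\]
	This path is Lipschitz and nondecreasing. It runs from $-\alpha N$ to $v-\alpha N$, and
	$\dot y(u)=\E[\bp\mid\xi=u]$ for almost every $u$.

	Since $\xi\le u$ implies $S\ge q(u)$, we have $y(u)\le V(q(u))-\alpha N$. By \eqref{eq:strange},
	$\sum_kD_k\pi_ky_k(\xi)\le0$ almost surely. Conditioning on $\xi$ gives
	$\sum_kD_k\dot y_ky_k\le0$ almost everywhere. Hence $\sum_kD_ky_k(u)^2$ is nonincreasing in $u$.

	Let $u_k=\max\{u\in[0,U]:y_k(u)\le0\}$, and relabel so that $u_1\le\dots\le u_K$. Fix $j$. If
	$u_j=U$, then $s_k=0$ for all $k\ge j$ and \eqref{eq:nested} holds. Otherwise $y_j(u_j)=0$,
	\[
	0\le y_k(u_j)\le y_k(U)\quad(k<j),\qquad -\alpha N_k\le y_k(u_j)\le0\quad(k>j).
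	\]
	Between $u_j$ and $U$ the sum $\sum_kD_ky_k^2$ does not increase, while its terms with $k<j$ do not
	decrease. Therefore
	\[
	\sum_{k\ge j}D_ks_k^2\le\sum_{k\ge j}D_ky_k(U)^2\le\sum_{k\ge j}D_ky_k(u_j)^2
	\le\alpha^2\sum_{k>j}D_kN_k^2.\qedhere
	\]
\end{proof}

Now fix any mixing rule and a strictly positive $N$, and put
$\ell_{\bp}(y)=\sum_k\psi_k(\bp,N)y_k/N_k$. A continuous, piecewise $C^1$ path $y:[0,U]\to\R^K$ is
\emph{admissible} if $y(0)=-\alpha N$, $y(U)\le(1-\alpha)N$, and, except at finitely many times,
\begin{equation}
	\dot y(u)\in\Delta_K,\qquad\ell_{\dot y(u)}(y(u))\le0.
	\label{eq:admissible}
\end{equation}
Its length is $U=\alpha+\sum_ky_k(U)\le1$.

\begin{lemma}
	\label{lem:path}
	\emph{(a)} In the i.i.d.\ limit, if $\E\bp(X)$ is strictly positive, then
	$p(S_t)-p^*(\bp_t,S_t)\to0$ in probability.
	\emph{(b)} Let $y$ be admissible and $\tau\in(0,1]$. There is a posterior map on $[0,1]$ such that,
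	for $X$ uniform and $S=1-X$, we have $\E\bp(X)=N$, $p^*\le\tau\alpha$ almost surely on
	$\{X\le\tau U\}$, and $\E[\bp(X)\ind\{X\le\tau U\}]=\tau\{y(U)+\alpha N\}$. Consequently
	$W_K(\psi,\alpha)\ge U$.
\end{lemma}

\begin{proof}
	(a) Condition on $Z_t$ and let $A=\sum_{i\le m}a_i$. Divided by $A$, the two sums in \eqref{eq:pk}
	have means $N_k$ and $V_k(S_t)$ and variances at most $1/A$. Thus $\widehat N\to N$ and
	$p_k(S_t)\to V_k(S_t)/N_k$ in conditional probability. Continuity of $\psi$ in $N$ and dominated
	convergence give the claim.

	(b) Set $\bp(x)=\dot y(x/\tau)$ for $x\le\tau U$. For $x>\tau U$, let $\bp(x)$ be the constant
	$[N-\tau\{y(U)+\alpha N\}]/(1-\tau U)$, which lies in $\Delta_K$. The two expectations follow by
	integration. For $x=\tau u\le\tau U$ we have $V(1-x)=\tau\{y(u)+\alpha N\}$, so
	$p^*=\tau\{\alpha+\ell_{\dot y(u)}(y(u))\}\le\tau\alpha$. If $\tau<1$, part~(a) shows that the
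	probability of $\{X_t\le\tau U,\ Y_t\in C_t\}$ tends to zero. Hence $W_K(\psi,\alpha)\ge\tau U$, and
	we let $\tau\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduce}]
	(a) Let $B=\sum_{j\le t}b_j$. When $B>0$, form $N$, $p^*$ and $v$ from the law
	$\nu=B^{-1}\sum_{j\le t}b_j\delta_{(\bp_j,S_j)}$. When $B=0$, read $BN$ and $Bv$ as zero. Let
	$\mathcal E_j$ be the event that the procedure fails to cover when it is applied to $\mathbf Z^j$.
	We claim that
	\begin{equation}
		b_j\ind_{\mathcal E_j}\le b_j\ind\{p^*(\bp_j,S_j)\le\alpha\}.
		\label{eq:swap}
	\end{equation}
	Assume $b_j>0$, and put
	\[
	H_k=\sum_{i\le t}b_i\pi_{ik}\ind\{S_i\ge S_j\},\qquad L_k=\sum_{i\le t}b_i\pi_{ik}\ind\{S_i<S_j\}.
	\]
	For the two rules, $p^*(\bp_j,S_j)$ equals respectively
	\[
	\frac{\sum_k\pi_{jk}H_k}{\sum_k\pi_{jk}(H_k+L_k)}\qquad\text{and}\qquad
	\sum_{k:\,\pi_{jk}>0}\pi_{jk}\frac{H_k}{H_k+L_k}.
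	\]
	Both expressions are nondecreasing in $H_k$ and nonincreasing in $L_k$. The $p$-value computed from
	$\mathbf Z^j$ is given by the same expressions after two changes. The contribution of $Z_j$ to $H_k$
	rises from $b_j\pi_{jk}\le a_j$ to $1$. If $j\ne t$, the contribution of $Z_t$ to $H_k$ or $L_k$ is
	multiplied by $a_j$, and so falls by at most $1-a_j$. Thus $H_k$ does not decrease and $L_k$ does not
	increase, which proves \eqref{eq:swap}.

	By exchangeability, $\E_0[r(X_j)\pi_{jk}\ind_{\mathcal E_j}]$ does not depend on $j$. It equals
	$\E_0r(X_t)\cdot\E[\pi_{tk}\ind\{Y_t\notin C_t\}]$. Multiply by $a_j$, sum over $j\le t$ and use
	\eqref{eq:swap} to obtain
	\begin{equation}
		\E[\pi_{tk}\ind\{Y_t\notin C_t\}]\ \le\ \frac{\E_0[Bv_k]}{\E_0B}.
		\label{eq:transfer}
	\end{equation}
	Sum over $k$ and apply Lemma~\ref{lem:nested}, noting that $\sum_kv_k\le\alpha+\sum_ks_k$. For an
	arbitrary law and $r\equiv1$, average the inequality
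	$\Prob(\mathcal E_t)\le\Prob(\mathcal E_j)+\mathrm{TV}(\mathbf Z,\mathbf Z^j)$ with weights $a_j$,
	and apply \eqref{eq:swap} and the lemma in the same way.

	(b) By Lemma~\ref{lem:path} it suffices to find an admissible path ending at $s$. For these two
	rules, the inequality in \eqref{eq:admissible} says that $\sum_kD_ky_k^2$ is nonincreasing. Two
	moves are therefore allowed, each traversed so that $\sum_k\dot y_k=1$. The first raises a negative
	coordinate to zero. The second applies when $y_k\ge0>y_l$, and raises both coordinates along the
	ellipse on which $D_ky_k^2+D_ly_l^2$ is constant, no further than $y_l=0$.

	Proceed in stages $k=1,\dots,K$. In stage $k$, raise $y_k$ to zero. Then use the second move with
	$l=k+1,k+2,\dots$ in turn, passing to the next $l$ only when $y_l=0$, and stop as soon as $y_k=s_k$.
	We show by induction that at the start of stage $k$,
	\begin{equation}
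		y_l\le0\quad(l\ge k),\qquad\sum_{l>k}D_ly_l^2\ \ge\ \sum_{l\ge k}D_ls_l^2.
		\label{eq:invariant}
	\end{equation}
	For $k=1$ this is \eqref{eq:nested} with $j=1$. If \eqref{eq:invariant} holds, stage $k$ reaches
	$y_k=s_k$ and leaves $y_l\le0$ for $l>k$, with $\sum_{l>k}D_ly_l^2\ge\sum_{l>k}D_ls_l^2$. If now
	$y_{k+1}=0$, this is \eqref{eq:invariant} for $k+1$. Otherwise no coordinate beyond $k+1$ has moved,
	and \eqref{eq:invariant} for $k+1$ is \eqref{eq:nested} with $j=k+1$. The path therefore ends at
	$s\le(1-\alpha)N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ip}]
	Let $\theta=\alpha/(1-\alpha)<1$ and $\Gamma=\{1+(K-2)/(1-\theta^2)\}^{1/2}$. For a feasible pair
	write $\alpha N_k=\theta s_k+\sigma_k$, where $\sigma_k\ge0$, and put
	$\Sigma_j=\sum_{k>j}\sigma_k$. We claim that
	\begin{equation}
		s_j^2+(1-\theta^2)\sum_{k>j}s_k^2\ \le\ \Sigma_j^2,\qquad j=1,\dots,K.
		\label{eq:induct}
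	\end{equation}
	This holds for $j=K$ because $s_K=0$. If it holds for all indices $k>j$, then
	$\theta s_k\le\Sigma_k$ for those $k$. By \eqref{eq:nested}, the left-hand side of
	\eqref{eq:induct} is then at most
	\[
	\sum_{k>j}(\sigma_k^2+2\theta s_k\sigma_k)\le\sum_{k>j}(\sigma_k^2+2\sigma_k\Sigma_k)=\Sigma_j^2.
	\]
	The case $j=1$ and the Cauchy--Schwarz inequality give $\sum_ks_k\le\Gamma\Sigma_1$. Also
	$\Sigma_1\le\sum_k\sigma_k=\alpha-\theta\sum_ks_k$. Hence
	\begin{equation}
		\alpha+\sum_ks_k\ \le\ \alpha+\frac{\alpha\Gamma}{1+\theta\Gamma}=1-\frac{1-\alpha}{1+\theta\Gamma}.
		\label{eq:ipvalue}
	\end{equation}
	With Theorem~\ref{thm:reduce}(a), this is \eqref{eq:ipbound}.

	For sharpness, take $s_1=(1-\theta^2)x$, $s_k=x$ for $1<k<K$, and $s_K=0$. Put
	$\Sigma=(1-\theta^2)\Gamma x$, $N_k=s_k/(1-\alpha)$ for $k<K$, and $N_K=\Sigma/\alpha$. Choose $x>0$
	so that $\sum_kN_k=1$. Then $\sum_ks_k=\Gamma\Sigma$ and $\Sigma=\alpha-\theta\sum_ks_k$, so
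	\eqref{eq:ipvalue} is an equality. For $j<K$, condition \eqref{eq:nested} reads
	$s_j^2+(1-\theta^2)\sum_{k>j}s_k^2\le\Sigma^2$. It is an equality for $j=1$. Among the indices
	$1<j<K$ it is strongest at $j=2$, where it reduces to $\theta\le1-\theta^2$, that is, to
	$\alpha\le(3-\sqrt5)/2$. Theorem~\ref{thm:reduce}(b) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
	The maximum defining $\phi(z)$ is attained at $u=\min\{2z,1-\alpha\}$. The function $\phi$ is
	continuous and strictly decreasing, with $\phi(0+)=\infty$ and $\phi(1-\alpha)=0$. Regard $z_k$ as a
	function of $z_1\le1-\alpha$, and put $x_1=0$. Suppose that $z_1,\dots,z_k$ are all positive exactly
	when $z_1>x_k$, and that $z_k$ increases continuously from $0$ to $1-\alpha$ on $(x_k,1-\alpha]$.
	Then $z_{k+1}$ increases strictly and continuously from $-\infty$ to $1-\alpha$ on that interval, and
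	has a unique zero $x_{k+1}$. By induction, $z_1=x_K$ is the unique value in the statement.

	Fix this value. Put $c_0=0$ and $c_k=\phi(z_k)$ for $1\le k<K$, so that
	$z_k+\alpha^2c_{k-1}=z_1$ for all $k$. Since $c_1>0$, induction shows that $(z_k)$ is decreasing and
	$(c_k)$ is increasing. Let $(N,s)$ be feasible, and read $s_k^2/N_k$ as zero if $N_k=0$. The
	definition of $\phi$ gives $u\le z_k+c_ku^2$ for $0\le u\le1-\alpha$. Therefore
	\begin{equation}
		s_k\le z_kN_k+c_ks_k^2/N_k\quad(k<K),\qquad s_K=0=z_KN_K.
		\label{eq:young}
	\end{equation}
	Multiplying the $j$th inequality in \eqref{eq:nested} by $c_j-c_{j-1}$ and summing over $j<K$ gives
	\[
	\sum_{k<K}c_ks_k^2/N_k\ \le\ \alpha^2\sum_{k\le K}c_{k-1}N_k.
	\]
	It follows that $\sum_ks_k\le\sum_k(z_k+\alpha^2c_{k-1})N_k=z_1$.

	For equality, let $u_k=\min\{2z_k,1-\alpha\}$. Define a strictly positive $N\in\Delta_K$ by
	$N_{k+1}=(u_k/\alpha)^2N_k$ for $k<K$, and set $s_k=u_kN_k$. Then $s_k^2/N_k=\alpha^2N_{k+1}$ for
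	$k<K$, so \eqref{eq:nested} and \eqref{eq:young} all hold with equality. By
	Theorem~\ref{thm:reduce}, the worst-case miscoverage is $\alpha+z_1$.

	Next let $\vartheta=\pi/(K+1)$ and
	\[
	\tilde z_k=\frac{\alpha\sin\{(k+1)\vartheta\}}{2\sin(k\vartheta)}.
	\]
	Then $\tilde z_1=\alpha\cos\vartheta$, $\tilde z_k>0$ for $k<K$, $\tilde z_K=0$, and
	$\tilde z_{k+1}=\tilde z_1-\alpha^2/(4\tilde z_k)$. The inequality $u\le z+u^2/(4z)$ holds for all
	$u$ and all $z>0$. The upper-bound argument therefore applies with $\tilde z_k$ in place of $z_k$ and
	$c_k=1/(4\tilde z_k)$, and yields \eqref{eq:cos}. If $\alpha\le1/3$, then
	$2\tilde z_k\le2\alpha\le1-\alpha$, so $\phi(\tilde z_k)=1/(4\tilde z_k)$ for $k<K$. Uniqueness then
	gives $z_1=\tilde z_1$.

	Finally let $\alpha\ge2/3$, so that $\theta=\alpha/(1-\alpha)\ge2$. Put
	$e_k=(1-\alpha)\sum_{i=0}^{k-1}\theta^{2i}/\sum_{i=0}^{K-1}\theta^{2i}$. For $k<K$ we have
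	$e_k\le(1-\alpha)/4$, and hence $\phi(1-\alpha-e_k)=e_k/(1-\alpha)^2$. Since
	$e_{k+1}=e_1+\theta^2e_k$, the sequence $z_k=1-\alpha-e_k$ solves \eqref{eq:recursion} with $z_K=0$.
	Thus $1-M_K(\alpha)=e_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
	The upper bound is Theorem~\ref{thm:norm}. For the lower bound, fix a mixing rule and take
	\[
	N_k=\frac2{K+1}\sin^2(k\vartheta),\qquad\vartheta=\frac{\pi}{K+1}.
	\]
	Then $\sum_{k<K}\sqrt{N_kN_{k+1}}=\cos\vartheta$ and $1/2\le\sqrt{N_{k+1}/N_k}\le2$. We first show
	that a rule which limits the excess of one regime over a second must allow a large excess of the
	second over the first. We then traverse the regimes in both orders.

	\emph{Step 1: two regimes.} Fix two regimes and an integer $J\ge2$. Work in the plane of their two
	coordinates, with posteriors supported on the pair. By the support condition on $\psi$, the form
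	$\ell_{\bp}$ then involves only these coordinates. We construct polygonal paths satisfying
	\eqref{eq:admissible}, one from $(0,-1)$ to $(\kappa,0)$ and one from $(-1,0)$ to $(0,\kappa')$, with
	$\kappa,\kappa'\ge0$ and
	\begin{equation}
		1-\kappa\kappa'\ \le\ (1+\kappa)(1+\kappa')/J.
		\label{eq:recip}
	\end{equation}

	Let $d_j=(1-j/J,\,j/J)$ for $0\le j\le J$, and $f(\omega)=(\omega,\omega-1)$ for $0\le\omega\le1$.
	The coefficients of $\ell_{d_j}$ are nonnegative and not both zero. Hence $\ell_{d_j}(f(\omega))$ is
	a positive multiple of $\omega-\omega_j$ for some $\omega_j\in[0,1]$, with $\omega_0=0$ and
	$\omega_J=1$. Put $\eta_j=\max_{i\le j}\omega_i$. If $\eta_{j-1}<\eta_j$, then $\eta_j=\omega_j$ and
	$\eta_{j-1}\ge\omega_{j-1}$, so
	\begin{equation}
		\ell_{d_j}(f(\omega))\le0\quad\text{and}\quad\ell_{d_{j-1}}(-f(\omega))\le0
		\qquad\text{for }\eta_{j-1}\le\omega\le\eta_j.
		\label{eq:sector}
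	\end{equation}
	Let $g_j(\omega)=\det(f(\omega),d_j)=\omega j/J+(1-\omega)(1-j/J)$. This is positive unless
	$(j,\omega)$ is $(0,1)$ or $(J,0)$, where it is zero. Direct calculation gives
	\begin{equation}
		g_j(\omega)f(\omega')-g_j(\omega')f(\omega)=(\omega'-\omega)d_j,\qquad
		\det(d_i,d_j)=\frac{j-i}{J}.
		\label{eq:det}
	\end{equation}

	Define $P_j=\varrho_jf(\eta_j)$ and $Q_j=\varrho'_jf(\eta_j)$ as follows. Start from
	$\varrho_0=\varrho'_J=1$. If $\eta_{j-1}=\eta_j$, set $\varrho_j=\varrho_{j-1}$ and
	$\varrho'_{j-1}=\varrho'_j$. Otherwise set
	\[
	\varrho_j=\varrho_{j-1}\frac{g_j(\eta_{j-1})}{g_j(\eta_j)},\qquad
	\varrho'_{j-1}=\varrho'_j\frac{g_{j-1}(\eta_j)}{g_{j-1}(\eta_{j-1})};
	\]
	the denominators are positive. By \eqref{eq:det},
	\[
	P_j-P_{j-1}=\beta_jd_j,\qquad Q_j-Q_{j-1}=\beta'_jd_{j-1},\qquad\beta_j,\beta'_j\ge0.
	\]
	By \eqref{eq:sector} and linearity, the polygons $P_0,\dots,P_J$ and $-Q_J,\dots,-Q_0$ satisfy
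	\eqref{eq:admissible}. They have the required endpoints, with $\kappa=\varrho_J$ and
	$\kappa'=\varrho'_0$. Summing coordinates gives $\sum_j\beta'_j=1+\kappa'$.

	If $\kappa=0$, then $\eta_{J-1}=0$. In that case $\kappa'=g_{J-1}(1)/g_{J-1}(0)=J-1$, and
	\eqref{eq:recip} holds. Suppose that $\kappa>0$, so that all $\varrho_j>0$. Let
	$h_j=\det(P_j,d_j)=\det(P_{j-1},d_j)$. By \eqref{eq:det}, $\det(P_i,d_j)$ is nondecreasing in $i$
	for $i\le j$ and nonincreasing for $i\ge j$. Comparison with $i=0$ and $i=J$ gives
	\[
	h_j\ \ge\ \max\{1-j/J,\ \kappa j/J\}\ \ge\ \frac{\kappa}{1+\kappa}.
	\]
	Write $Q_j=G_jP_j$, so that $G_0=\kappa'$ and $G_J=1/\kappa$. Then
	$(G_j-G_{j-1})h_j=\det(Q_j-Q_{j-1},d_j)=\beta'_j/J$. Dividing by $h_j$ and summing,
	\[
	\frac1\kappa-\kappa'\ \le\ \frac{1+\kappa}{\kappa}\cdot\frac{1+\kappa'}{J},
	\]
	which is \eqref{eq:recip}.

	\emph{Step 2: the two chains.} Let $\kappa_k,\kappa'_k$ belong to the ordered pair $(k,k+1)$. Start
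	at $-\alpha N$ and raise $y_1$ alone to zero. Raising a negative coordinate alone satisfies
	\eqref{eq:admissible} for every mixing rule. For $k=1,\dots,K-1$, follow the first path of Step~1,
	scaled by $\alpha N_{k+1}$, in coordinates $(k,k+1)$. If $y_k$ reaches $(1-\alpha)N_k$ on the way,
	stop there and raise $y_{k+1}$ alone to zero. The result is an admissible path of length
	$\alpha+\sum_{k<K}s_k$. Traversing the regimes in reverse order with the second paths gives one of
	length $\alpha+\sum_{k<K}s'_k$. Here
	\[
	s_k=\min\{\alpha\kappa_kN_{k+1},\ (1-\alpha)N_k\},\qquad
	s'_k=\min\{\alpha\kappa'_kN_k,\ (1-\alpha)N_{k+1}\}.
	\]
	If either minimum equals its second entry, then
	\[
	s_k+s'_k\ \ge\ \tfrac12(1-\alpha)\sqrt{N_kN_{k+1}}\ \ge\ 2\alpha\sqrt{N_kN_{k+1}},
	\]
	because $\alpha\le1/5$. Otherwise $\kappa_k,\kappa'_k\le4/\alpha$. Then \eqref{eq:recip} and the
	inequality of arithmetic and geometric means give, for large $J$,
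	\[
	s_k+s'_k\ \ge\ 2\alpha\sqrt{N_kN_{k+1}}\,\sqrt{1-(1+4/\alpha)^2/J}.
	\]
	By Lemma~\ref{lem:path}, $W_K(\psi,\alpha)$ is at least the average of the two lengths. Letting
	$J\to\infty$ gives $W_K(\psi,\alpha)\ge\alpha+\alpha\cos\vartheta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regime}]
	The conditional miscoverage is the left-hand side of \eqref{eq:transfer} divided by $\rho$. For rule
	\eqref{eq:ip}, \eqref{eq:nested} implies $s_k\le\alpha(1-N_k)$, so $v_k\le\alpha$. For rule
	\eqref{eq:norm} it implies $s_k\le\alpha\sqrt{N_k(1-N_k)}$. With $B_k=BN_k$ this gives
	\[
	Bv_k\le\alpha B_k+\alpha\sqrt{B_k(B-B_k)}.
	\]
	Since $\E_0B_k=\rho\,\E_0B$, the second bound follows from the Cauchy--Schwarz inequality. For
	sharpness, apply Theorem~\ref{thm:reduce}(b) with $N=(\rho,1-\rho)$ and $s_2=0$. Take $s_1$ to be
	the minimum of $(1-\alpha)\rho$ and, respectively, $\alpha(1-\rho)$ or $\alpha\sqrt{\rho(1-\rho)}$.
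\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gmm}]
	Take an extremal path from the proofs of Theorems~\ref{thm:reduce}--\ref{thm:norm} at a small level
	$\alpha_0$, and scale it by $\tau<1$ as in Lemma~\ref{lem:path}. For suitable $\alpha_0$ and $\tau$
	this gives a strictly positive $N$ and a piecewise $C^1$ path $v$ on $[0,U]$ with $v(0)=0$,
	$\dot v\in\Delta_K$,
	\[
	(c-\varepsilon)\alpha_0\le U<1,\qquad\sum_k\psi_k(\dot v(u),N)\,v_k(u)/N_k\le\tau\alpha_0.
	\]
	Fix $\delta>0$. Partition $[0,U]$ into finitely many intervals $I$, on each of which $\dot v$ stays
	within $\delta$ of a point $\bp_I\in\Delta_K$ in the maximum norm. The set
	$O_I=\{x:\|\bp(x)-\bp_I\|_\infty<\delta\}$ has positive probability. Put $\gamma=\alpha/\alpha_0$,
	and let $\alpha$ be so small that $\gamma\sum_I|I|/\Prob\{X\in O_I\}\le1$.

	Given $X=x$, select the interval $I$ with probability
	$\gamma|I|\ind\{x\in O_I\}/\Prob\{X\in O_I\}$, draw $u$ uniformly from it and set $S=1-u$. If no
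	interval is selected, set $S=0$. Selection has probability $\gamma U\ge(c-\varepsilon)\alpha$, and
	$u$ has sub-probability density $\gamma$ on $[0,U]$. On the selection event,
	\[
	\|\bp(X)-\dot v(u)\|_\infty\le2\delta,\qquad\|V(S)-\gamma v(u)\|_\infty\le2\delta\gamma.
	\]
	For both rules $\psi(\cdot,N)$ is uniformly continuous. If $\delta$ is small enough, independently of
	$\alpha$, it follows that $p^*<\gamma\alpha_0=\alpha$ on that event. Lemma~\ref{lem:path}(a) gives
	the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ppp}]
	(a) Let $\nu$ be the joint law of the posterior and $S=T(Z)$. Then $N$ is the prior and
	$V_k(q)/N_k=\Prob\{T(Z)\ge q\mid\Theta=k\}$, so $p_B$ is $p^*$ for rule \eqref{eq:norm}.
	Lemma~\ref{lem:nested} and the proof of Theorem~\ref{thm:norm} give the upper bound. Conversely,
	each law in Lemma~\ref{lem:path}(b) defines a Bayesian model, with prior $N$, densities
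	$\pi_k(x)/N_k$ on $[0,1]$ and statistic $1-x$. The extremal path with $\tau=1$ attains the bound.

	If $T(Z)$ is continuous, so is its law given each support point of the prior. The statistic $-T$
	then has $p$-value $1-p_B$, and the upper bound gives $\Prob\{p_B>\alpha\}\le M_K(1-\alpha)$. For
	sharpness, take the extremal path at level $1-\alpha$ with $\tau<1$, and reverse the sign of the
	statistic. This gives $\Prob\{p_B>\alpha\}\ge\tau M_K(1-\alpha)$. The explicit forms come from
	Theorem~\ref{thm:norm}.

	(b) Write $T=T(Z)$ and $T'=T(Z')$. Let $A$ be the set of data values with $p_B\le\alpha$. For
	$q\in[-\infty,\infty)$ put $A_q=\{z\in A:T(z)\ge q\}$ and $H(q)=\Prob\{Z\in A_q\mid\Theta\}$. By
	symmetry and conditional independence,
	\[
	\Prob\{Z,Z'\in A_q,\ T'\ge T\}=\tfrac12\E H(q)^2+\tfrac12\Prob\{Z,Z'\in A_q,\ T'=T\}.
	\]
	Since $\E[p_B\ind\{Z\in A_q\}]=\Prob\{Z\in A_q,\ T'\ge T\}$, it follows that
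	\begin{equation}
		\begin{split}
			\tfrac12\E\big[H(q)\{2\alpha-H(q)\}\big]={}&\E[(\alpha-p_B)\ind\{Z\in A_q\}]
			+\Prob\{Z\in A_q,\ Z'\notin A,\ T'\ge T\}\\
			&+\tfrac12\Prob\{Z,Z'\in A_q,\ T'=T\}.
		\end{split}
		\label{eq:gap}
	\end{equation}
	The three terms on the right are nonnegative and are largest at $q=-\infty$.

	Suppose that $\E H(-\infty)=\Prob\{Z\in A\}\ge2\alpha$. By Jensen's inequality, the left-hand side of
	\eqref{eq:gap} at $q=-\infty$ is at most zero, with equality only if $H(-\infty)=2\alpha$ almost
	surely. So $H(-\infty)=2\alpha$, and all three terms vanish for every $q$. As
	$0\le H(q)\le2\alpha$, we obtain $H(q)\in\{0,2\alpha\}$ for all rational $q$, almost surely. The
	vanishing of the last term means that $q\mapsto H(q)$ is almost surely continuous. A continuous
	function that decreases from $2\alpha$ to $0$ cannot take only these two values on the rationals.
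	This contradiction proves the claim.
\end{proof}

\end{document}
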